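# Sharp bounds on the price of robustness of separable and polynomial decision rules in a two-factory inventory-production problem with box uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Separable quadratic decision rules lead to exact semi-definite reformulations under box uncertainty, and have been reported to reduce average costs in inventory-production management. We determine how much richer rules can gain in one stationary instance of that model. The instance has two factories and a fixed warehouse, and its nominal demand equals the capacity of the cheaper factory. Demand deviations are independent and uniform on $[-\delta,\delta]$, where $1/\delta$ is an integer, and the horizon is at least a constant times $\delta^{-3}$. Consider the least expected cost per period in excess of the nominal cost. Among worst-case optimal rules, its long-horizon limit is $\delta/2$ for affine rules, $\delta/3$ for separable quadratic rules and $\delta/4$ for arbitrary separable rules. For polynomial rules of degree $k\ge2$ whose worst-case cost per period is within $\eta$ of the optimum, it equals
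$$\frac{\delta^2}{k^2(\delta+\eta)}+\frac{\delta^{3/2}}{\sqrt k}+\delta^2$$
up to absolute constant factors. The lower bound holds even for sums of arbitrary functions of $k$ demands each. For general quadratic rules with unrestricted worst-case cost, the value is $\delta^{3/2}/(3\sqrt3)+O(\delta^2)$.

**Keywords** Adjustable robust optimization · Separable decision rules · Polynomial decision rules · Price of robustness · Lower bounds

**Mathematics Subject Classification** 90C17 · 90B05 · 41A17

## 1 Introduction

In adjustable robust optimization, later decisions may depend on data revealed earlier. This dependence is usually confined to a class of decision rules. Affine rules were introduced in [2], along with an inventory-production model that has become a standard test problem [15]. They are known to be worst-case optimal in several settings [3,14].

Chuong, Jeyakumar, Li and Woolnough [6] proved that separable quadratic rules over a box admit exact semi-definite program (SDP) reformulations. They tested these rules on the inventory-production model and measured the *price of robustness*, the average relative excess over the cost achievable with known demands. It was slightly smaller than for affine rules and grew roughly in proportion to the uncertainty level $\delta$. They proposed separable polynomial rules as the next step.

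Such gains must be gains on average. With fixed recourse, replacing each univariate term of a separable rule by its chord leaves the rule unchanged at the vertices of the box. The resulting affine rule is therefore feasible and no worse in the worst case. A related collapse for piecewise affine rules is proved in [18]. On the other hand, worst-case optimal rules can differ widely in average cost [7,12].

Polynomial rules offer more freedom [1,4], and duality gives computable suboptimality bounds for individual instances [9,13]. We know of no earlier result that determines the attainable average cost jointly in the degree, the uncertainty level and the permitted worst-case loss. We obtain one for the two-factory instance of Sect. 4, with independent uniform demands, integer $1/\delta$ and a horizon of order at least $\delta^{-3}$. For that instance we make the following contributions.

(i) Every separable rule has a price of robustness of at least $\delta/4-O(\delta^2)$. Among worst-case optimal rules, the extension proposed in [6] can therefore remove at most a quarter of the price of the best separable quadratic rule, to leading order.

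(ii) For non-separable rules we prove the formula in the abstract, simultaneously for all $k\ge2$ and $\eta\ge0$. For worst-case optimal rules it has three regimes:

| Degree | $2\le k\le\delta^{-1/3}$ | $\delta^{-1/3}\le k\le\delta^{-1}$ | $k\ge\delta^{-1}$ |
|---|---|---|---|
| Order of the least excess cost | $\delta/k^2$ | $\delta^{3/2}/\sqrt k$ | $\delta^2$ |

(iii) When the worst-case cost is unrestricted, we find the leading constant for general quadratic rules. The order $\delta^{3/2}$ is already attained by a class of rules to which the SDP technique of [6] applies.

The lower bounds use the polynomial method of Boolean complexity theory [8,16,17]. The upper bound iterates the cubic $3y-4y^3$ along a tree, an idea reminiscent of recursive amplitude amplification [11]. The order $\delta^2$ for unrestricted policies is familiar from Brownian storage models [10].

Section 2 proves lower bounds for a normalized buffer system, and Section 3 constructs rules that match them. Section 4 states and proves the results for the inventory problem. Section 5 concludes, and the Appendix computes the constant for quadratic rules.

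## 2 Lower bounds for a bounded buffer

Fix integers $T>W\ge2$. A *rule* consists of Borel functions $a_t,b_t$ of $(z_1,\dots,z_{t-1})$, for $t=1,\dots,T$. It is *feasible* if, for all $z\in[-1,1]^T$ and all $t$,
$$0\le a_t,b_t\le W,\qquad |X_t|\le W,\qquad\text{where } X_t:=\sum_{s\le t}(z_s-a_s+b_s). \tag{B}$$
Put $X_0:=0$, $S:=\sum_t z_t$ and $A:=\sum_t a_t$. Every feasible rule satisfies
$$A\ge\max\{0,S-W\},\qquad 2A=\sum_t(a_t+b_t)+S-X_T. \tag{2.1}$$
Expectations refer to independent $z_t$, uniform on $[-1,1]$. The letters $c,C$ and the $O(\cdot)$ notation denote or hide positive absolute constants.

A function has *order at most $k$* if it is a finite sum of bounded Borel functions, each depending on at most $k$ variables. A rule has order at most $k$ if all $a_t,b_t$ do. Separable rules are those of order one, and polynomial rules of degree $k$ have order at most $k$.

Let $\varepsilon_t$ be the sign of $z_t$, and let $J\subseteq\{1,\dots,T\}$. If $f$ has order at most $k$, then $\mathbb E[f\mid\varepsilon_J]$ is a multilinear polynomial of degree at most $k$ in $\varepsilon_J$. Also $\mathbb E[z_t\mid\varepsilon_J]=\varepsilon_t/2$ for $t\in J$.

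We use three classical inequalities [5]. A polynomial $g$ of degree at most $k$, with supremum norm $\|g\|$ on $[-1,1]$, satisfies $\|g'\|\le k^2\|g\|$ (Markov) and $|g'(x)|\le k\|g\|/\sqrt{1-x^2}$ (Bernstein). A trigonometric polynomial $Q$ of degree at most $k$ satisfies $\sup|Q'|\le k\sup|Q|$. Finally, Hölder's inequality gives
$$\mathbb E|Y|\ge(\mathbb EY^2/3)^{1/2}\quad\text{whenever}\quad \mathbb EY^4\le3(\mathbb EY^2)^2. \tag{2.2}$$
This applies to sums of the $z_t$ and to sums of the $\varepsilon_t$.

**Lemma 2.1** (Bounded Functions Cannot Track a Sum) *Let $1\le k\le W$ and $|J|=n:=20kW$. If $G$ has order at most $k$ and $|G|\le2W$ on the box, then*
$$\mathbb E\Big|\sum_{t\in J}z_t-G\Big|\ge\frac{\sqrt n}{16}.$$

*Proof* Let $\bar x:=n^{-1}\sum_{t\in J}\varepsilon_t$. The conditional expectation given $\bar x$ of a product of $j$ distinct signs in $J$ is a polynomial of degree $j$ in $\bar x$ [16]. Hence $\mathbb E[G\mid\bar x]=g(\bar x)$ for a polynomial $g$ of degree at most $k$.

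We have $|g|\le2W$ on a grid that comes within $1/n$ of every point of $[-1,1]$. Markov's inequality gives $\|g\|\le2W+k^2\|g\|/n$, so $\|g\|\le3W$. Bernstein's inequality then gives $|g'|\le5kW=n/4$ on $[-\frac12,\frac12]$.

Thus $h(x):=nx/2-g(x)$ has derivative at least $n/4$ on this interval, and $|h(x)|+|h(-x)|\ge n|x|/2$ there. By Jensen's inequality, the symmetry of $\bar x$ and (2.2),
$$\mathbb E\Big|\sum_{t\in J}z_t-G\Big|\ge\mathbb E|h(\bar x)|\ge\frac n4\big(\mathbb E|\bar x|-2\mathbb E\bar x^2\big)\ge\frac n4\Big(\frac1{\sqrt{3n}}-\frac2n\Big).$$
The last expression is at least $\sqrt n/16$ because $n\ge40$. □

**Theorem 2.2** (Three Lower Bounds) *Let $T\ge324W^2$. Every feasible rule of order at most $k$, where $k\ge1$, satisfies the following.*

(a) $\mathbb EA\ge T/(648W)$.

(b) *If $k\le W$, then $\mathbb EA\ge T/(300\sqrt{kW})-W/2$.*

(c) *If $A\le\mu T$ on the box, where $\mu\ge1$, then $\mathbb EA\ge T/(4\pi^2\mu k^2)-W/2$.*

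*Proof* For an interval $J=\{s+1,\dots,s+n\}$ we have
$$\sum_{t\in J}(a_t-b_t)=\sum_{t\in J}z_t-G_J,\qquad G_J:=X_{s+n}-X_s.$$
The function $G_J$ has order at most $k$, and $|G_J|\le2W$. If $n\le T$, the horizon contains at least $T/(2n)$ disjoint such intervals.

(a) Take $n=324W^2$. Then $\sum_Ja_t\ge(\sum_Jz_t)_+-2W$. By (2.2), the expectation is at least $\sqrt n/6-2W=W$. Summing over the intervals gives the claim.

(b) Take $n=20kW$. Lemma 2.1 gives $\mathbb E\sum_J(a_t+b_t)\ge\sqrt n/16$. Summing and using (2.1), we obtain $\mathbb EA\ge T/(64\sqrt n)-W/2$.

(c) Let $\tilde A$ be the multilinear polynomial $\mathbb E[A\mid\varepsilon]$, and put $P(x):=\tilde A(x,\dots,x)/T$. For $|x|\le1$, this is the mean of $\tilde A/T$ under independent signs of mean $x$. Hence $P(0)=\mathbb EA/T$, and (2.1) gives
$$\max\{0,\,x/2-W/T\}\le P(x)\le\mu.$$
The trigonometric polynomial $Q(\theta):=P(\sin\theta)$ has degree at most $k$ and satisfies $|Q-\mu/2|\le\mu/2$. Therefore $|Q''|\le\mu k^2/2$. For $0\le\theta\le\pi/2$,
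$$\frac\theta\pi-\frac WT\le Q(\theta)+Q(-\theta)\le2Q(0)+\frac{\mu k^2\theta^2}2.$$
Choosing $\theta=1/(\pi\mu k^2)$ completes the proof. □

## 3 Polynomial rules that attain the bounds

For $\Lambda\in[1,\infty]$ put
$$\phi:=\frac1{\Lambda k^2}+\frac1{\sqrt{kW}}+\frac1W.$$
We first handle one block of $N$ periods. A *block rule* consists of polynomials $a_t,b_t$, for $t\le2N$, in the variables $z_s$ with $s\le\min\{t-1,N\}$. With $z_t:=0$ for $t>N$, we require on $[-1,1]^N$ that
$$0\le a_t,b_t\le W/3,\qquad|X_t|\le W/3,\qquad X_{2N}=0,\qquad\sum_ta_t\le\Lambda N. \tag{3.1}$$

**Lemma 3.1** (Block Rules) *Let $k_0:=130^2$, $W\ge9k_0$, $k\ge2$ and $1\le\Lambda\le\sqrt W$. There is a block rule of degree at most $k$, with $N\le W^2$, such that $\mathbb E\sum_ta_t\le CN\phi$.*

*Proof* Put $n:=\lfloor W/9\rfloor$. A *release* attached to an interval $I$ of periods is a pair $(D,M)$ of polynomials in $z_I$ with $|D|\le M$ on the box. In each of the $|I|$ periods following $I$, it adds $(M+D)/(2|I|)$ to $a_t$ and $(M-D)/(2|I|)$ to $b_t$. Its total effect is to lower $X$ by $D$.

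We build the rule from releases with $\sum D=\sum_{t\le N}z_t$. Then $X_{2N}=0$ and $2\sum a_t=\sum M+\sum z_t$. The last condition in (3.1) will follow from $\sum M\le\Lambda N$, and we have $\mathbb E\sum a_t=\frac12\mathbb E\sum M$.

*Case 1* Let $k<k_0$. Take $N=n$ and the single release
$$D=\sum_{t\le n}z_t,\qquad M=\frac12\Big(\sigma+\frac{D^2}\sigma\Big),\qquad\sigma=\max\{\sqrt n,\,n/\Lambda\}. \tag{3.2}$$
Then $M\le\Lambda n$, $|X_t|\le n$ and $a_t,b_t\le\Lambda\le W/3$. Moreover $\mathbb EM\le\sigma\le Cn\phi$, because $k$ is bounded.

*Case 2* Let $k\ge k_0$. Let $L\ge0$ be the largest integer with $k_04^L\le\min\{k,n\}$. Let $m$ be the least odd integer with $m\ge128(4/3)^L$, so that $m\le130(4/3)^L$. For $0\le\ell\le L$ put
$$n_\ell:=4^\ell n,\qquad r_\ell:=(4/3)^\ell\,\frac{2n}m,\qquad N:=n_L.$$
Note that $N\le W^2$, $r_L\le n/64$ and $3(L+1)/m\le1/4$.

*Step 1: a filter.* Since $m$ is odd, the formula $F(\sin\theta)=(\sin m\theta/(m\sin\theta))^2$ defines an even polynomial $F$ of degree $2m-2$. On $[-1,1]$ we have $0\le F\le1$ and $|y|F(y)\le1/m$. With $y=\sin\theta$,
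$$\frac{\sin m\theta}{m\sin\theta}=\frac1m\sum_{|j|\le(m-1)/2}\cos2j\theta\ \ge\ 1-\frac{m^2y^2}6,$$
because $\cos2j\theta\ge1-2j^2y^2$. Hence $1-F(y)\le m^2y^2/3$. The even polynomial $K(y):=(1-y^2)F(y)(2-F(y))$ has degree $4m-2$, and on $[-1,1]$ it satisfies
$$0\le K\le1,\qquad|y|K(y)\le\frac2m(1-y^2),\qquad1-K(y)\le y^2+\frac{m^4y^4}9. \tag{3.3}$$

*Step 2: the amounts released.* Arrange the $N$ periods in a complete 4-ary tree. A node of level $\ell$ is an interval of $n_\ell$ consecutive periods, and the leaves have level $0$. Each node $v$ receives an amount $x_v$, retains $R_v$, and releases $D_v:=x_v-R_v$.

For a leaf $v$, define
$$x_v:=\sum_{t\in v}z_t,\qquad y_v:=x_v/n,\qquad R_v:=x_vK(y_v),\qquad w_v:=1-y_v^2.$$
For a node $v$ of level $\ell\ge1$, let $x_v$ be the sum of the amounts retained by its children, and let $w_v$ be the mean of their weights $w$. Define
$$y_v:=\frac{x_v}{3r_\ell},\qquad R_v:=r_\ell(3y_v-4y_v^3),\qquad\text{so that }D_v=4r_\ell y_v^3.$$
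The root makes one further release, indexed by $*$, with $D_*:=R_{\rm root}$ and $w_*:=w_{\rm root}$. We treat it as a separate layer with interval length $N$. By telescoping, $\sum D=\sum z_t$.

On $[-1,1]$ we have $|3y-4y^3|\le\min\{1,3|y|\}$. Also $4r_{\ell-1}=3r_\ell$. Induction from (3.3) therefore gives, at every node of level $\ell$,
$$|y_v|\le1,\qquad|R_v|\le\min\{r_\ell,\ |x_v|,\ 2n_\ell w_v/m\}.$$
Since $|D_v|\le\frac43|x_v|$ at internal nodes, every non-leaf release, including $*$, satisfies
$$|D_v|\le3n_\ell w_v/m. \tag{3.4}$$

*Step 3: the majorants.* For a leaf, put
$$M_v:=\frac n2(1+y_v^2)(1-K(y_v)).$$
Then $|D_v|\le M_v\le n(1-w_v/2)$.

For $1\le\ell\le L$, put
$$\alpha_\ell:=\frac{128}{2^\ell m},\qquad\beta_\ell:=\frac{\sqrt{n_\ell}}{r_\ell},\qquad s_\ell:=\alpha_\ell+\beta_\ell.$$
We have $\alpha_\ell\le\frac12$ and $\beta_\ell\le65\cdot2^L/\sqrt n\le\frac12$, so $s_\ell\le1$. Define
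$$M_v':=2r_\ell\Big(s_\ell y_v^2+\frac{y_v^4}{s_\ell}\Big),\qquad M_*':=\frac12\Big(\sigma+\frac{D_*^2}\sigma\Big),\qquad\sigma:=\sqrt N+\frac{n^2}{8\Lambda N}.$$
These majorize $|D_v|$ and $|D_*|$ by the arithmetic-geometric mean inequality. They also satisfy
$$\frac{M'_v}{n_\ell}\le\frac{4r_\ell}{\alpha_\ell n_\ell}=\frac{(2/3)^\ell}{16},\qquad\frac{M'_*}N\le\frac1{260}+\frac1{16}+\frac\Lambda{1024}\le\frac\Lambda8. \tag{3.5}$$
For every non-leaf release, including $*$, we use
$$M_v:=w_vM_v'+(1-w_v)\,\frac{3n_\ell w_v}m.$$
By (3.4), this is a convex combination of two majorants of $|D_v|$. It vanishes when $w_v=0$, which is when the leaves can use up the whole worst-case budget.

*Step 4: the constraints.* In each layer, $\sum_vn_\ell w_v=Nw_*$. There are $L+1$ non-leaf layers, so (3.5) gives
$$\sum M\le N\Big(1-\frac{w_*}2\Big)+Nw_*\Big(\frac18+\frac\Lambda8+\frac14\Big)\le\Lambda N.$$
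In any period at most one release per layer is running. The same estimates give $a_t,b_t\le1+\Lambda/2\le W/3$.

At the end of period $t$, the state $X_t$ is the sum of three parts:

- the $z_s$ in the unfinished leaf;
- the amounts retained by finished nodes with unfinished parents, at most three per level;
- the unexecuted parts of releases, at most one per layer.

Since $\sum_\ell r_\ell\le4r_L$, we obtain
$$|X_t|\le n+12r_L+(n+16r_L+r_L)\le3n\le W/3.$$
Finally, $R_v$ has degree at most $3^\ell(4m-1)$ at level $\ell$. All $D$ and $M$ therefore have degree at most $8m3^L\le1040\cdot4^L\le k$.

*Step 5: the expectation.* The amounts retained by siblings are independent odd functions of $z$, and $|R_v|\le|x_v|$. Induction on the level gives
$$\mathbb Ex_v^2\le n_\ell,\qquad\mathbb Ex_v^4\le3n_\ell^2,\qquad\mathbb E(1-w_v)\le1/n.$$
We bound $\mathbb E\sum M/N$ layer by layer.

By (3.3), the leaves contribute at most $1/n+m^4/(3n^2)$. This is $O(1/n)$, because $m^4\le130^44^L\le130^2n$. The terms with the factor $1-w_v$ contribute at most $3(L+1)/(mn)\le1/n$ in total.

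At level $\ell\ge1$ we have $\mathbb Ey_v^2\le\beta_\ell^2/9$ and $\mathbb Ey_v^4\le\beta_\ell^4/27$. Since $s_\ell\ge\beta_\ell$, it follows that $\mathbb EM'_v\le r_\ell s_\ell\beta_\ell^2$. Hence
$$\frac{\mathbb EM_v'}{n_\ell}\le\frac{s_\ell}{r_\ell}=\frac{64}n\Big(\frac38\Big)^\ell+\frac{m^2}{4n^{3/2}}\Big(\frac98\Big)^\ell.$$
The sum over $\ell$ is $O(1/n)$, because $m^2(9/8)^L\le130^22^L\le130\sqrt n$.

Lastly, $\mathbb ED_*^2\le N\le\sigma^2$ gives
$$\frac{\mathbb EM'_*}N\le\frac\sigma N=\frac1{\sqrt{4^Ln}}+\frac1{8\Lambda16^L}.$$
Since $4^L>\min\{k,n\}/(4k_0)$, this is at most $C\phi$. □

We say that period $t$ is *answered by* a function $g$ if $g(z_t)$ is added to $a_{t+1}$ and $g(z_t)-z_t$ is added to $b_{t+1}$. This cancels $z_t$ from the state after one period.

**Theorem 3.2** (Matching Upper Bound) *For all $T>W\ge2$, $k\ge2$ and $\Lambda\in[1,\infty]$, there is a feasible polynomial rule of degree at most $k$ such that*
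$$X_T=\sum_{t>T-W}z_t,\qquad A\le\Lambda(T-W) \tag{3.6}$$
*on the box, and $\mathbb EA\le CT\phi+W^2$.*

*Proof* If $W<9k_0$, answer every period $t\le T-W$ by $g(x)=(1+x)/2$. This rule is feasible, satisfies (3.6), and has $\mathbb EA\le T/2\le CT/W$.

Let $W\ge9k_0$. We may replace $\Lambda$ by $\min\{\Lambda,\sqrt W\}$, which at most doubles $\phi$. Apply the block rule of Lemma 3.1 to each of the first $j:=\max\{0,\lfloor(T-W)/N\rfloor-1\}$ consecutive blocks of length $N$. Answer the periods $jN<t\le T-W$, of which there are fewer than $2N$, by $(1+x)/2$. Add all these contributions.

At most two block rules run at any time, and all have finished by period $T-W$. Thus $0\le a_t,b_t\le2W/3+1\le W$ for all $t$, and $|X_t|\le2W/3+1$ for $t\le T-W$. For later $t$ we have $X_t=\sum_{T-W<s\le t}z_s$. This proves feasibility and, with (3.1), also (3.6). The answered periods add at most $N\le W^2$ to $\mathbb EA$. □

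## 4 Applications: inventory-production management

In the model of [2] and [6, Sect. 4], factory $i$ produces $p_i^t$ in period $t$, knowing the demands $d_1,\dots,d_{t-1}$. We consider two factories with unit costs $1$ and $2$. Each has capacity $1$ per period and a redundant cumulative capacity $T$. The nominal demand is $1$, and the warehouse holds between $0$ and $2$ units, starting from $1$. With $\delta=1/W$, the robust problem is
$$\begin{aligned}\min_{p(\cdot)}\ \max_{d}\ &\ \Gamma:=\sum_{t=1}^T(p_1^t+2p_2^t)\\ \text{subject to }&\ 0\le p_i^t\le1,\quad0\le1+\sum_{s\le t}(p_1^s+p_2^s-d_s)\le2,\quad\forall i,t,\ \forall d\in[1-\delta,1+\delta]^T.\end{aligned}\tag{IP}$$
The substitution
$$d_t=1+\delta z_t,\qquad p_1^t=1-\delta b_t,\qquad p_2^t=\delta a_t$$
turns the constraints into (B) and preserves order and degree. The cost becomes
$$\Gamma=T+\delta(S-X_T+A). \tag{4.1}$$

At $z=(1,\dots,1)$, (2.1) shows that every feasible rule has $\Gamma\ge\Gamma^*:=T+2\delta(T-W)$. A rule satisfying (3.6) has
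$$\Gamma\le\Gamma^*+\delta(\Lambda-1)T\quad\text{on the box}. \tag{4.2}$$
Taking $\Lambda=1$ shows that $\Gamma^*$ is the optimal value of (IP).

For $\eta\in[0,\infty]$, call a feasible rule *$\eta$-optimal* if $\Gamma\le\Gamma^*+\eta T$ on the box. The $0$-optimal rules are the optimal solutions of (IP), and every feasible rule is $\infty$-optimal. The *excess cost* of a rule is $e:=\mathbb E\Gamma/T-1$. By (4.1),
$$|e-\delta\,\mathbb EA/T|\le1/T. \tag{4.3}$$

**Theorem 4.1** (Sharp Degree Bounds) *There are absolute constants $c,C>0$ with the following property. Let $1/\delta\ge2$, $k\ge2$ and $T\ge C\delta^{-3}$ be integers, let $\eta\in[0,\infty]$, and put*
$$\Phi:=\frac{\delta^2}{k^2(\delta+\eta)}+\frac{\delta^{3/2}}{\sqrt k}+\delta^2.$$

(a) *Every $\eta$-optimal rule for (IP) of order at most $k$ has $e\ge c\,\Phi$.*

(b) *Some $\eta$-optimal polynomial rule of degree at most $k$ has $e\le C\,\Phi$.*

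*Proof* Put $\Lambda:=1+\eta/\delta$, so that $\Phi=\delta\phi$. Part (b) follows from Theorem 3.2, (4.2) and (4.3).

For (a), identity (4.1) shows that an $\eta$-optimal rule has $A\le(\Lambda+2)T\le3\Lambda T$. Apply Theorem 2.2 with $\mu=3\Lambda$. Its part (b) is unnecessary if $k>W$, and its part (c) is unnecessary if $\eta=\infty$. Averaging the remaining bounds and using (4.3) gives $e\ge c'\Phi-2/T$ for an absolute $c'>0$. The term $2/T$ is absorbed because $\Phi\ge\delta^2$ and $T\ge C\delta^{-3}$. □

**Theorem 4.2** (Exact Constants) *Let $1/\delta\ge2$ and $T\ge C\delta^{-3}$ be integers. The infimum of $e$ over the $\eta$-optimal rules for (IP) in each class is as follows.*

| Class of rules | Range of $\eta$ | Infimum of $e$ |
|---|---|---|
| Affine | any | $\delta/2+O(1/T)$ |
| Separable quadratic | $0$ | $\delta/3+O(1/T)$ |
| Separable quadratic | $\infty$ | $\delta/(2\sqrt3)+O(1/T)$ |
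| Arbitrary separable | any | $\delta/4+O(1/T)$ |
| General quadratic | $\infty$ | $\delta^{3/2}/(3\sqrt3)+O(\delta^2)$ |

*Proof* The last row is proved in the Appendix. For a separable rule, put $P(x):=A(x,\dots,x)/T$. Separability gives $\mathbb EA/T=\mathbb EP(z_1)$, and (2.1) gives $P(x)\ge\max\{0,x-W/T\}$. Hence $\mathbb EP\ge\frac14-W/T$.

If $P$ is affine, then $\mathbb EP=\frac12(P(1)+P(-1))\ge\frac12-W/T$. If $P$ is quadratic, then
$$\mathbb EP=\tfrac12\big(P(1/\sqrt3)+P(-1/\sqrt3)\big)\ge\frac1{2\sqrt3}-\frac WT.$$
If in addition $\eta=0$, then (4.1) at $z=(1,\dots,1)$ forces $P(1)=1-W/T$. Since $P(x)\ge x-W/T$ on $[-1,1]$, we get $P'(1)\le1$. Therefore
$$\mathbb EP=\tfrac13\big(P(-1)+2P(1)-P'(1)\big)\ge\frac13-\frac WT.$$
By (4.3), these are the lower bounds in the first four rows.

For the upper bounds, answer every period $t\le T-W$ by
$$g(x)=\frac{1+x}2,\qquad\frac{(1+x)^2}4,\qquad\frac{\sqrt3}4\Big(x+\frac1{\sqrt3}\Big)^2,\qquad\max\{0,x\},$$
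respectively. In each case $g(x)$ and $g(x)-x$ lie in $[0,2]$, so the rule is feasible. The means of $g$ are $\frac12$, $\frac13$, $\frac1{2\sqrt3}$ and $\frac14$. Except in the third case, $g\le1$, so (3.6) holds with $\Lambda=1$ and the rule is $0$-optimal. □

Let $\Gamma_{\rm id}(d)$ be the least cost when the demands are known in advance. The price of robustness used in [6] is
$$\Pi:=\mathbb E\big[(\Gamma-\Gamma_{\rm id})/\Gamma_{\rm id}\big].$$

**Corollary 4.3** (Price of Robustness) *Let $1/\delta\ge4$ and $T\ge C\delta^{-3}$ be integers.*

(a) *The table of Theorem 4.2 holds for $\Pi$, with all errors replaced by $O(\delta^2)$.*

(b) *For $2\le k\le c/\delta$, the infimum of $\Pi$ over $\eta$-optimal polynomial rules of degree at most $k$ is $\Phi$, up to absolute constant factors.*

(c) *As $\delta\to0$, degree of order $1/\delta$ is necessary and sufficient for a polynomial rule to achieve $\Pi=O(\delta^2)$.*

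*Proof* We have $\Gamma_{\rm id}\le\Gamma$ for every feasible rule. Also, (4.1) gives $\Gamma_{\rm id}\ge T+\delta(S-W)$. Hence $|\Gamma_{\rm id}/T-1|\le2\delta$. Theorem 4.1(b) with $k=W$ further gives $\mathbb E\Gamma_{\rm id}/T=1+O(\delta^2)$. Consequently
$$\Pi=(1+O(\delta))\,(e+O(\delta^2)),$$
where the first factor lies in $[\frac23,2]$. The claims follow from Theorems 4.1 and 4.2, since $\delta^{3/2}/\sqrt k\ge\delta^2/\sqrt c$ when $k\le c/\delta$. □

**Remark 4.4** For $k=2$, the rule built from (3.2) is a separable quadratic function of the sums of demands over completed blocks, with answered periods counted as blocks of length one. Consider all rules of this form for the same partition. Each constraint involves only these sums and the partial sum of the current block, and these quantities range over a box.

By [6, Theorem 2.1], non-negativity of a separable quadratic function on a box has an exact semi-definite description. Minimizing $e$ over the $\eta$-optimal rules of this form is therefore an SDP. For $\eta\ge\sqrt\delta$, its value is of order $\delta^{3/2}$. Thus aggregating demands first lets the technique of [6] attain the best order available to any quadratic rule in (IP).

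## 5 Conclusion and further work

For the instance (IP), with uniform demands and a long horizon, the price of robustness of every separable rule is at least of order $\delta$. Interactions between demands reduce it, at a rate that Theorem 4.1 and Corollary 4.3 determine up to constants for degrees up to order $1/\delta$. No fixed degree attains the order $\delta^2$.

These results concern an instance whose nominal demand sits exactly at a breakpoint of the production cost. They do not give the optimal averages for the seasonal 24-period data of [6], and the constants in Theorem 4.1 have not been optimized. It would be of interest to find the leading constants for degrees above two, and the corresponding rates for networks of warehouses.

## 6 Appendix: The constant for general quadratic rules

By (4.3), it suffices to show that the infimum of $\mathbb EA/T$ over feasible quadratic rules is $1/(3\sqrt{3W})+O(1/W)$. We may assume $W\ge25$.

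**Upper bound** Let $H:=3W-2$ and $h_j:=(1-j/H)_+^2$ for $j\ge0$. Put
$$u_t:=\sum_{s<t}(h_{t-s-1}-h_{t-s})z_s,\qquad\sigma:=\frac2{3\sqrt H},\qquad a_t:=\frac{(u_t+\sigma)^2}{4\sigma},\qquad b_t:=\frac{(u_t-\sigma)^2}{4\sigma}.$$
Then $a_t-b_t=u_t$ and $X_t=\sum_{s\le t}h_{t-s}z_s$. Hence
$$|X_t|\le\sum_jh_j=\frac H3+\frac12+\frac1{6H}\le W.$$
Since $|u_t|\le1$, we also have $a_t,b_t\le1/\sigma\le W$, so the rule is feasible. By the Cauchy–Schwarz inequality,
$$\mathbb Eu_t^2\le\frac13\int_0^H\frac4{H^2}\Big(1-\frac xH\Big)^2dx=\sigma^2.$$
Therefore $\mathbb Ea_t\le\sigma/2=1/(3\sqrt H)$, as required.

**Lower bound** Let $f$ be a quadratic polynomial with $0\le f\le W$ on the box. Let $\omega\in\mathbb R^T$ satisfy $\|\omega\|_2\le1$ and $\|\omega\|_\infty\le W^{-1/2}$. We claim that
$$\mathbb Ef(z)\ge\omega^\top\nabla f(0)/\sqrt3-C/W. \tag{6.1}$$
Put
$$Y:=\omega^\top\varepsilon,\qquad\gamma:=\frac1{1+\sqrt{1-\|\omega\|_2^2}},\qquad\zeta:=\frac{\varepsilon-(1+\gamma Y)\omega}{\sqrt3}.$$
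Since $(I-\gamma\omega\omega^\top)^2=I-\omega\omega^\top$, we have $\mathbb E\zeta=-\omega/\sqrt3$ and $\mathbb E\zeta\zeta^\top=I/3=\mathbb Ezz^\top$. Hence
$$\mathbb Ef(\zeta)=\mathbb Ef(z)-\omega^\top\nabla f(0)/\sqrt3.$$

If $|Y|\le\sqrt W/2$, then $\|\zeta\|_\infty\le1.7/\sqrt3<1$, so $f(\zeta)\ge0$. In all cases $|f(\zeta)|\le CW(1+Y^2)$, because each homogeneous part of $f$ is bounded by $W$ on the box. Thus
$$\mathbb Ef(\zeta)\ge-CW\cdot\frac{16\,\mathbb E(Y^4+Y^6)}{W^2}.$$
As $\mathbb EY^4\le3$ and $\mathbb EY^6\le15$, this proves (6.1).

Now take a feasible quadratic rule. Put $u_t:=a_t-b_t$, $H:=3W$ and $\nu:=(\sum_{j\le H}j^2)^{1/2}$. Then $3W^{3/2}\le\nu=3W^{3/2}(1+O(1/W))$. Define the vector $\omega^t$ by
$$\omega^t_s:=(H-t+s)_+/\nu\quad\text{for }s\le\min\{t,T-H\},$$
with all other entries zero. Applying (6.1) to $(a_t,\omega^t)$ and to $(b_t,-\omega^t)$ gives
$$\mathbb E(a_t+b_t)\ge(\omega^t)^\top\nabla u_t(0)/\sqrt3-C/W.$$

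Let $\xi_{t,s}:=\partial_sX_t(0)$. By non-anticipativity, $\xi_{t,s}=1-\sum_{\tau=s}^t\partial_su_\tau(0)$ for $s\le t$. The odd part of the quadratic $X_t$ is linear and bounded by $W$, so $\sum_s|\xi_{t,s}|\le W$. Summation by parts yields
$$\nu\sum_t(\omega^t)^\top\nabla u_t(0)=\sum_{s\le T-H}\ \sum_{j=0}^{H-1}(1-\xi_{s+j,s})\ge H(T-H)-TW=2WT-9W^2.$$
Consequently
$$\mathbb E\sum_t(a_t+b_t)\ge\frac{2T}{3\sqrt{3W}}-O(T/W),$$
and (2.1) completes the proof. □
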